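# Exact rate and fluctuations of the Wasserstein distance between two almost identical Gaussian samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** How strongly must two standard Gaussian samples be correlated for the $W_2$ distance between their empirical distributions to be $O(1/\sqrt n)$? We show that this happens if and only if $1-\rho=O(1/\log n)$. More generally, we find the exact asymptotics of the mean distance for every sequence of correlations $\rho_n$. There are two transitions, at $1-\rho_n\asymp1/\log n$ and at $1-\rho_n\asymp1/n^2$. We also prove that the standardized squared distance is asymptotically normal if and only if $\rho_n\to1$.

**AMS** Subject Classification: 62G30; 62G20; 60F05; 60G70

## 1 Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a Gaussian pair $(X,Y)$ with standard normal marginals and correlation $\rho\in(-1,1)$. Denote by $\mathbb F_n,\mathbb G_n$ the marginal empirical distribution functions, and by $\Phi,\phi$ the standard normal distribution function and density. This article is about the random variable
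$$T_n=nW_2^2(\mathbb F_n,\mathbb G_n)=\sum_{k=1}^n\big(X_{(k)}-Y_{(k)}\big)^2 .$$
It grows like $\log\log n$ for independent samples and vanishes for identical ones. We ask how close to $1$ the correlation must be for the $\log\log n$ to disappear, and what replaces it. Thus $\rho=\rho_n$ may depend on $n$ in an arbitrary way.

For one sample, Bobkov and Ledoux [2] proved that $n\mathbb EW_2^2(\mathbb F_n,\Phi)$ is of order $\log\log n$, and Berthet and Fort [1] showed that the limiting constant is $1$. After centering, $nW_2^2(\mathbb F_n,\Phi)$ converges to a weighted series of chi-square variables, see [5] and the earlier work [7]. For two samples, [1] also states that any fixed $\rho$ with $0<|\rho|<1$ makes $T_n$ converge in distribution. That statement suggested our question, but it is not correct: no fixed correlation is strong enough (Remark 5).

The scales that appear below are known from other problems. Hüsler and Reiss [9] showed that the two sample maxima become asymptotically dependent when $1-\rho\asymp1/\log n$. Kunisky and Niles-Weed [11] showed that the monotone matching recovers almost all the original pairs when $1-\rho=o(n^{-2})$. Between these scales, a single central quantile behaves like the tagged particle of Harris [8], see also Swanson [14]. Finally, Jiao, Wu and Xu [10] proved that the correlation can be detected consistently from the two unpaired samples if and only if $\rho_n^2\to1$, and they discuss a Wasserstein test for a fixed joint law. To our knowledge, neither the order of magnitude of $T_n$ nor its fluctuations have been determined for general $\rho_n\to1$.

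We obtain both, with the exact constant for the mean in every regime. For instance, if $\rho_n=1-\tau/\log n$ and $Z$ is standard normal, then
$$nW_2^2(\mathbb F_n,\mathbb G_n)\longrightarrow 2\,\mathbb E\log_+(\tau/Z^2)\quad\text{in } L^2,$$
with Gaussian fluctuations of order $1/\sqrt{\log n}$.

Approximating the two quantile processes separately, as is done for one sample in [1], leaves an error that does not decrease as $\rho\to1$, whereas $T_n$ may be a negative power of $n$. We work instead with the net number of pairs that cross a given interval, and compare $T_n$ with a quadratic form. The mean of the remainder is not known to be smaller than the fluctuations of $T_n$, so we bound its variance separately. The idea of applying the Efron–Stein inequality to the remainder in a linearization of a transport cost is due to del Barrio and Loubes [6].

## 2 The results

Throughout, $Z,Z_1,Z_2,\dots$ are independent standard normal variables, $\chi(u)=\mathbb P(Z^2\le u)$, and
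$$\sigma^2=\operatorname{Var}(X-Y)=2(1-\rho),\qquad \tau_n=(1-\rho)\log(n\sigma).$$
For $\tau>0$ define
$$m(\tau)=2\,\mathbb E\log_+\frac{\tau}{Z^2}=2\int_0^\tau\frac{\chi(u)}u\,du,\qquad v(\tau)=8\int_0^1\!\!\int_0^1\frac{\chi(\tau(x+y))}{x+y}\,dx\,dy .$$
Let $\Psi(s)=\mathbb E(Z-s)_+$, and let $\Pi,\Pi'$ be independent Poisson processes of rate one. Put $\kappa(0)=1$ and, for $\theta>0$,
$$\kappa(\theta)=\frac4\theta\int_{\mathbb R}\int_0^\infty\mathbb E\Big(\Pi\big(\theta\phi(z)\Psi(s)\big)-\Pi'\big(\theta\phi(z)\Psi(-s)\big)\Big)_+ds\,dz>0 .$$

We begin with the mean.

**Theorem 1.** *(i) There is a universal constant $C$ such that, for all $n$ and all $\rho\in(-1,1)$ with $n\sigma\ge2$,*
$$\big|\,\mathbb ET_n-m(\tau_n)\big|\le\frac{C\sigma}{\sqrt{\log(n\sigma)}} .$$
*In particular $\mathbb ET_n\sim m(\tau_n)$ whenever $n\sigma\to\infty$.*

*(ii) If $n\sigma\to\theta\in[0,\infty)$, then $\mathbb ET_n\sim\kappa(\theta)\,n\sigma^2$.*

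**Remark 2.** We have $m(\tau)\sim4\sqrt{2\tau/\pi}$ as $\tau\to0$, and $m(\tau)=2\log(2\tau)+2\gamma_0+o(1)$ as $\tau\to\infty$, where $\gamma_0$ is Euler's constant. Theorem 1 therefore gives four regimes, which cover every sequence $\rho_n$ up to extraction of a subsequence.

| Regime | $n\,\mathbb EW_2^2(\mathbb F_n,\mathbb G_n)$ |
|---|---|
| $(1-\rho_n)\log n\to\infty$ | $2\log(\sigma^2\log n)+2\gamma_0+o(1)$ |
| $(1-\rho_n)\log n\to\tau\in(0,\infty)$ | $m(\tau)+o(1)$ |
| $(1-\rho_n)\log n\to0$ and $n\sigma\to\infty$ | $(4+o(1))\,\sigma\sqrt{\log(n\sigma)/\pi}$ |
| $n\sigma\to\theta\in[0,\infty)$ | $(\kappa(\theta)+o(1))\,n\sigma^2$ |

Our second theorem describes the fluctuations.

**Theorem 3.** *Let $(\rho_n)$ be a sequence in $(-1,1)$.*

*(i) If $\rho_n\to1$, at any speed, then*
$$\frac{T_n-\mathbb ET_n}{\sqrt{\operatorname{Var}T_n}}\to\mathcal N(0,1)\quad\text{in distribution}.$$
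*If moreover $n\sigma\to\infty$, then $\operatorname{Var}T_n\sim(1-\rho_n)\,v(\tau_n)$.*

*(ii) If $\rho_n\to\rho_\infty\in[-1,1)$, then, in distribution and with convergence of the variances,*
$$T_n-\mathbb ET_n\to2\sum_{k\ge1}\frac{1-\rho_\infty^k}{k}\,(Z_k^2-1).$$

*(iii) For every sequence $(\rho_n)$, we have $T_n/\mathbb ET_n\to1$ in $L^2$ and $\mathbb EW_2(\mathbb F_n,\mathbb G_n)\sim\sqrt{\mathbb ET_n/n}$.*

Part (ii) is the two-sample analogue of the limit in [5]. The limit has a positive third moment, so the condition $\rho_n\to1$ is necessary for asymptotic normality. When $n\sigma$ stays bounded, our proof identifies $\operatorname{Var}T_n$ as $n\sigma^4$ only up to logarithmic factors.

**Remark 4.** By (iii) and Remark 2, $\sqrt n\,W_2(\mathbb F_n,\mathbb G_n)$ is bounded in probability if and only if $1-\rho_n=O(1/\log n)$. Since $v(\tau)\asymp\min(1,\sqrt\tau)$, Theorem 1 allows us to replace $\mathbb ET_n$ by $m(\tau_n)$ in (i) as soon as $(1-\rho_n)(\log n)^3\to\infty$. For $\rho_n=1-\tau/\log n$ we have $\tau_n=\tau+O(\log\log n/\log n)$, hence
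$$\sqrt{\log n}\,\big(nW_2^2(\mathbb F_n,\mathbb G_n)-m(\tau)\big)\to\mathcal N\big(0,\tau v(\tau)\big).$$

**Remark 5.** For fixed $\rho$ we get $T_n/\log\log n\to2$ in $L^2$, which contradicts the two-sample theorem of [1]. Its proof relies on the finiteness of
$$\int_0^1\frac{\mathbb P\big(X\le\Phi^{-1}(u)<Y\big)}{\phi(\Phi^{-1}(u))^2}\,du .$$
This is the integral over $\mathbb R$ of the function $\ell$ in (5) below, and it is infinite for every $\rho<1$. The one-sample theorem of [1] is not affected.

**Remark 6.** The statistic $T_n$ does not use the pairing, and yet it determines $1-\rho_n$. The map $t\mapsto m(t\log(n\sqrt{2t}))$ increases from $0$ to $\infty$ on $(1/(2n^2),\infty)$. Let $\hat t_n$ be the point where it equals $T_n$. If $\rho_n\to1$ and $n\sigma\to\infty$, then $\hat t_n/(1-\rho_n)\to1$ in probability. Indeed, since $um'(u)=2\chi(u)$, multiplying $t=1-\rho_n$ by $1\pm\varepsilon$ moves the value of the map by at least $c_\varepsilon\min(1,\sqrt{\tau_n})$. On the other hand, Theorems 1 and 3 give $T_n-m(\tau_n)=o(\min(1,\sqrt{\tau_n}))$ in $L^2$.

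## 3 Proofs

### 3.1 Preliminaries

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Note that $\sigma<2$.

**A crossing formula.** For $z\in\mathbb R$ and $h\ge0$ let
$$\xi_i(z,h)=1_{\{X_i\le z-h\}}-1_{\{Y_i\le z+h\}},\qquad S(z,h)=\sum_{i=1}^n\xi_i(z,h).$$
The number of ranks $k$ with $X_{(k)}\le z-h$ and $Y_{(k)}>z+h$ is $S(z,h)_+$. For a given $k$, the set of such $(z,h)$ is a triangle of area $(Y_{(k)}-X_{(k)})_+^2/4$. Hence
$$\sum_{k=1}^n\big(Y_{(k)}-X_{(k)}\big)_+^2=4\int_{\mathbb R}\int_0^\infty S(z,h)_+\,dh\,dz. \tag{1}$$
The cost $T_n$ is the sum of (1) and of the same expression with the two samples exchanged. This is a form of the representation of $W_2^2$ by distribution functions in [2, Chapter 2].

**The covariance kernel.** Let $\phi_r$ be the standard bivariate normal density with correlation $r$, and put
$$k_r(x,y)=\frac{\phi_r(x,y)}{\sqrt{\phi(x)\phi(y)}}=\frac{1}{\sqrt{2\pi(1-r^2)}}\exp\Big(-\frac{(1-r)(x+y)^2}{8(1+r)}-\frac{(1+r)(x-y)^2}{8(1-r)}\Big). \tag{2}$$
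By Mehler's formula, the operator on $L^2(\mathbb R)$ with kernel $k_r$ is diagonal in the basis of Hermite functions, with eigenvalues $r^j$, $j\ge0$. In particular the composition of $k_r$ and $k_{r'}$ is $k_{rr'}$. From (2), for $L>0$,
$$\int_{-L}^Lk_r(z,z)\,dz=\frac1{1-r}\,\chi\Big(L^2\,\frac{1-r}{1+r}\Big). \tag{3}$$
The derivative in $r$ of the bivariate normal distribution function is $\phi_r$ (Plackett's identity). Therefore
$$K(x,y):=\frac{\mathbb E\,\xi_1(x,0)\xi_1(y,0)}{\sqrt{\phi(x)\phi(y)}}=2\,\frac{\Phi(x\wedge y)-\mathbb P(X\le x,Y\le y)}{\sqrt{\phi(x)\phi(y)}}=2\int_\rho^1k_r(x,y)\,dr. \tag{4}$$
So the operator $K$ has eigenvalues $2(1-\rho^k)/k$, $k\ge1$, and operator norm $\sigma^2$.

**The local scales.** For real $z$ and $h$ set
$$p(z,h)=\mathbb P(X\le z-h,\ Y>z+h),\qquad \ell(z)=\frac{p(z,0)}{\phi(z)},\qquad\lambda(z)=np(z,0).$$
Thus $\lambda(z)$ is the mean number of pairs that cross the level $z$ upwards. Since $K(z,z)=2\ell(z)$, the substitution $u^2=(1-r)/(1+r)$ in (4) gives
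$$\ell(z)=\sqrt{\frac2\pi}\int_0^{\tan\arcsin(\sigma/2)}\frac{e^{-z^2u^2/2}}{1+u^2}\,du\asymp\frac{\sigma}{1+\sigma|z|}. \tag{5}$$
For the upper bound, drop either factor of the integrand. For the lower bound, integrate up to $\min(\sigma/2,1/|z|)$.

The functions $\ell$ and $\lambda=n\phi\ell$ are even and decrease on $[0,\infty)$. If $n\sigma\ge C_0$, a large enough universal constant, then $n\ge2$ and there is a unique $L\ge1$ with $\lambda(L)=1$. We keep this $L$ from now on. By (5),
$$L^2=2\log(n\sigma)+O\big(\log(2+\sigma L)\big),\qquad L^2\asymp\log(n\sigma). \tag{6}$$
Put $\varepsilon(z)=\min(\lambda(z),1/\lambda(z))$. The monotonicity of $\ell$ gives $\varepsilon(z)\le e^{-|z^2-L^2|/2}\le e^{-L\,||z|-L|/2}$, so that
$$\int_{\mathbb R}\varepsilon(z)^{1/16}\,dz\le C/L. \tag{7}$$

Define centered i.i.d. vectors $\eta_i$ of $L^2(\mathbb R)$ and a quadratic form $Q_n$ by
$$\eta_i(z)=\frac{\xi_i(z,0)}{\sqrt{\phi(z)}}1_{\{|z|\le L\}},\qquad Q_n=\frac1n\Big\|\sum_{i=1}^n\eta_i\Big\|^2=\int_{-L}^L\frac{S(z,0)^2}{n\phi(z)}\,dz .$$
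The following lemma is the main estimate of the paper.

**Lemma 7.** *If $n\sigma\ge C_0$, then*
$$\mathbb E|T_n-Q_n|\le\frac{C\sigma}L,\qquad\operatorname{Var}(T_n-Q_n)\le\frac{C\sigma^3}L,\qquad\frac1n\mathbb E\|\eta_1\|^4\le\frac{C\sigma^3}L .$$

**Proof of Lemma 7.**

**Step 1.** We reduce the first two bounds to estimates at a fixed level $z$. Exchanging the samples preserves their joint law and changes the sign of $S(z,0)$. By (1), $T_n-Q_n$ is therefore the sum of two variables, each distributed as $4\int R(z)\,dz$, where
$$R(z)=\int_0^\infty\Big[S(z,h)_+-1_{\{|z|\le L\}}\big(S(z,0)-2n\phi(z)h\big)_+\Big]dh .$$
Let $R'(z)$ be obtained by deleting the $n$-th summand of $S$, everything else being unchanged. Put
$$D(z)=R(z)-R'(z),\qquad\delta(z)=\frac{\min(|X_n-z|,|Y_n-z|)}{\ell(z)} .$$
We shall prove that, at every $z$,
$$\mathbb E|R|\le C\ell\,\varepsilon^{1/16},\qquad n\,\mathbb E\big[(1+\delta^2)D^2\big]\le C\ell^2\varepsilon^{1/16}. \tag{8}$$
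Since $\ell\le C\sigma$, the first bound of the lemma then follows from (7).

For the second one, observe that
$$\sup_{x\in\mathbb R}\int_{\mathbb R}\frac{\ell(z)\,dz}{\ell(z)^2+(z-x)^2}\le C,$$
because (5) gives $\ell(z)\asymp\ell(x)$ for $|z-x|\le1$, and $\ell\le C$ everywhere. Taking $x=X_n$ and $x=Y_n$ shows that $\int dz/(\ell(1+\delta^2))\le C$. By the Cauchy–Schwarz inequality, for any function $f$,
$$\Big(\int |f|\,dz\Big)^2\le C\int\ell\,(1+\delta^2)f^2\,dz. \tag{9}$$
The Efron–Stein inequality [3, Theorem 3.1] states that a function $W$ of independent variables satisfies $\operatorname{Var}W\le\sum_i\mathbb E(W-W_i)^2$, where $W_i$ is any function of the variables other than the $i$-th. With (9), (8) and (7) it yields
$$\operatorname{Var}\int R\,dz\le n\,\mathbb E\Big(\int D\,dz\Big)^2\le C\int\ell^3\varepsilon^{1/16}dz\le\frac{C\sigma^3}L .$$

**Step 2.** Fix $z$ and measure $h$ in units of $\ell=\ell(z)$. For $s\ge0$ write
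$$\zeta_s=\xi_n(z,\ell s),\quad S_s=S(z,\ell s),\quad S'_s=S_s-\zeta_s,\quad\bar S_s=S_0-2\lambda s,\quad\bar S'_s=S'_0-2\lambda s .$$
The primed variables are independent of $(\zeta,\delta)$. With $\Delta(x,j)=(x+j)_+-x_+$ we have
$$\frac R\ell=\int_0^\infty\big[(S_s)_+-1_{\{\lambda\ge1\}}(\bar S_s)_+\big]ds,\qquad\frac D\ell=\int_0^\infty\big[\Delta(S'_s,\zeta_s)-1_{\{\lambda\ge1\}}\Delta(\bar S'_s,\zeta_0)\big]ds. \tag{10}$$
For a random variable $I$ we abbreviate $\mathcal E(I)=n\mathbb E[(1+\delta^2)I^2]$.

The variable $\zeta_s$ equals $1$ with probability $p=p(z,\ell s)$. By exchangeability, it equals $-1$ with probability $q=p(z,-\ell s)$. Put
$$\mu_s=n(q-p)=n\,\mathbb P(|X-z|\le\ell s)=2\lambda\int_0^s\cosh(z\ell u)\,e^{-\ell^2u^2/2}\,du .$$
Since $\ell(1+|z|)\le C$, we have
$$\mu_s\asymp\lambda s,\qquad|\mu_s-2\lambda s|\le C\lambda s^3\qquad(0\le s\le1). \tag{11}$$

Marginals of log-concave functions are log-concave [12], so $h\mapsto p(z,h)$ is log-concave. The identity $p(z,-h)-p(z,h)=\Phi(z+h)-\Phi(z-h)$ shows that its derivative at $0$ is $-\phi(z)$. Its logarithmic derivative at $0$ is thus $-1/\ell$, and
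$$np(z,\ell s)\le\lambda e^{-s}. \tag{12}$$
We have $\mathbb P(\zeta_0\neq0,\delta>s)=2p(z,\ell s)$, and $\ell\delta$ is one of $|X_n-z|$ and $|Y_n-z|$. Hence, for any $f\ge0$,
$$n\,\mathbb E\big[|\zeta_0|(1+\delta)^4\big]\le C\lambda,\qquad n\,\mathbb Ef(\delta)\le2\int_0^\infty f(s)\,d\mu_s. \tag{13}$$

Next,
$$\mathbb E(q/p)^{\zeta_s/2}=1-(\sqrt q-\sqrt p)^2\le\exp\Big(-\frac{(q-p)^2}{2(p+q)}\Big).$$
Moreover $n(p+q)\le\mu_s+2\lambda$, $p/q\le e^{-s}$ and $n-1\ge n/2$. Markov's inequality gives, for $k\ge0$,
$$\max\big(\mathbb P(S_s\ge k),\mathbb P(S'_s\ge k)\big)\le e^{-ks/2}\omega_s,\qquad\omega_s:=\exp\Big(-\frac{\mu_s^2}{4\mu_s+8\lambda}\Big). \tag{14}$$
The function $s\mapsto\omega_s$ is nonincreasing.

**Step 3.** For $s_0\ge0$ let $I=\int_{s_0}^\infty|\Delta(S'_s,\zeta_s)|\,ds$. We claim that
$$\mathcal E(I)\le C\lambda\omega_{s_0}+C(1+\sqrt\lambda)(\lambda\omega_{s_0})^{1/3}. \tag{15}$$
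If $\zeta_s=1$, then $\zeta_0=1$ and $s\le\delta$. Also $\zeta_s=\zeta_0$ for $s<\delta$. As $S'_s$ is an integer,
$$|\Delta(S'_s,\zeta_s)|\le1_{\{\zeta_0=1,\,s\le\delta\}}1_{\{S'_s\ge0\}}+\big(1_{\{\zeta_0=-1\}}+1_{\{s\ge\delta\}}\big)1_{\{S'_s\ge1\}} .$$
Condition on $(X_n,Y_n)$. For $s\ge\max(s_0,\delta)$, (12) and (14) give
$$\mathbb P(S'_s\ge1)\le\min(\lambda e^{-s},\omega_s)\le(\lambda e^{-s}\omega_{s_0}\omega_\delta)^{1/3}.$$
By Minkowski's inequality and (14),
$$\mathbb E(I^2\mid X_n,Y_n)^{1/2}\le|\zeta_0|(\delta+4)\,\omega_{s_0}^{1/2}+6\,(\lambda e^{-\delta}\omega_{s_0}\omega_\delta)^{1/6}.$$
Square this, multiply by $n(1+\delta^2)$ and take expectations. The first term is handled by the first bound in (13). For the second term, $(1+\delta^2)e^{-\delta/3}\le C$, and the second bound in (13) gives
$$n\,\mathbb E\,\omega_\delta^{1/3}\le2\int_0^\infty\exp\Big(-\frac{x^2}{12x+24\lambda}\Big)dx\le C(1+\sqrt\lambda).$$
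This proves (15).

If $\lambda<1$, then (15) with $s_0=0$ gives $\mathcal E(D/\ell)\le C\lambda^{1/3}$. Also $\mathbb E(S_s)_+\le\lambda e^{-s}$ by (12), so $\mathbb E|R|\le\ell\lambda$. Thus (8) holds in this case.

**Step 4.** Now let $\lambda\ge1$ and choose $s_0=\lambda^{-15/32}\le1$. We first treat the range $s\ge s_0$ in (10). By (11), $\omega_{s_0}\le\exp(-c\lambda^{1/16})$. So the right side of (15) is at most $C/\lambda$, and by (14),
$$\int_{s_0}^\infty\mathbb E(S_s)_+\,ds\le\omega_{s_0}\int_{s_0}^\infty\frac{ds}{e^{s/2}-1}\le\frac{C\omega_{s_0}}{s_0}\le\frac C\lambda .$$
For $0\le u\le1$ we have $\mathbb Ee^{uS_0}\le\exp(2\lambda(\cosh u-1))\le e^{2\lambda u^2}$. Hence $\mathbb E\exp(\bar S_s/\sqrt\lambda)\le\exp(2-2\sqrt\lambda\,s)$, and the same holds for $\bar S'_s$. It follows that
$$\int_{s_0}^\infty\mathbb E(\bar S_s)_+\,ds\le C\exp(-2\lambda^{1/32})\le\frac C\lambda .$$
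Since $|\Delta(\bar S'_s,\zeta_0)|\le|\zeta_0|1_{\{\bar S'_s\ge-1\}}$, Minkowski's inequality and (13) also give
$$\mathcal E\Big(\int_{s_0}^\infty\Delta(\bar S'_s,\zeta_0)\,ds\Big)\le C\lambda\Big(\int_{s_0}^\infty e^{-\sqrt\lambda\,s}ds\Big)^2\le\frac C\lambda .$$

**Step 5.** It remains to treat $s\le s_0$, still with $\lambda\ge1$. The differences $\xi_i(z,0)-\xi_i(z,\ell s)$ lie in $[0,2]$ and have mean $\mu_s/n\le1$. By (11), both $S_s-\bar S_s$ and $S'_s-\bar S'_s$ have variance at most $C\lambda s_0$, and their means are bounded in absolute value by $1+C\lambda s_0^3\le C$. Therefore
$$\mathbb E(S_s-\bar S_s)^2+\mathbb E(S'_s-\bar S'_s)^2\le C\lambda s_0=C\lambda^{17/32}. \tag{16}$$
The range $s\le s_0$ thus contributes at most $Cs_0\sqrt{\lambda s_0}=C\lambda^{-13/64}$ to $\mathbb E|R|/\ell$.

Let $J=\int_0^{s_0}[\Delta(S'_s,\zeta_s)-\Delta(\bar S'_s,\zeta_0)]\,ds$. Since $|J|\le2s_0$, (13) and (11) give
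$$\mathcal E\big(J1_{\{\delta\le s_0\}}\big)\le Cs_0^2\mu_{s_0}\le C\lambda^{-13/32}.$$
On $\{\delta>s_0\}$ we have $\zeta_s=\zeta_0$ for all $s\le s_0$. The function $\Delta(\cdot,\zeta_0)$ is constant on each of $(-\infty,-1]$ and $[1,\infty)$. So the integrand of $J$ is at most $|\zeta_0|1_{B_s}$ in absolute value, where
$$B_s=\big\{|\bar S'_s|\le1+|S'_s-\bar S'_s|\big\}.$$
The variable $S'_0$ is a sum of centered i.i.d. terms bounded by $1$, and its variance is at least $\lambda$. By the Berry–Esseen theorem, it falls in a given interval of length $w\ge1$ with probability at most $Cw/\sqrt\lambda$. Together with (16), this gives
$$\mathbb P(B_s)\le\mathbb P\big(|S'_s-\bar S'_s|>\lambda^{3/8}\big)+\mathbb P\big(|S'_0-2\lambda s|\le1+\lambda^{3/8}\big)\le C\lambda^{-1/8}.$$
By the Cauchy–Schwarz inequality, independence and (13),
$$\mathcal E\big(J1_{\{\delta>s_0\}}\big)\le C\lambda s_0^2\,\lambda^{-1/8}=C\lambda^{-1/16}.$$
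This completes the proof of (8).

**Step 6.** Apply (9) to $f=\eta_n^2$, then use (13), the identity $n\phi=\lambda/\ell$ and (7):
$$\frac1n\mathbb E\|\eta_n\|^4\le C\int_{-L}^L\frac{\ell\lambda}{(n\phi)^2}\,dz=C\int_{-L}^L\frac{\ell^3}{\lambda}\,dz\le\frac{C\sigma^3}L.\qquad\square$$

### 3.2 Proof of Theorem 1

Write $t=1-\rho=\sigma^2/2$ and note that $\chi(u)\asymp\min(1,\sqrt u)$.

**Step 1.** We prove (i). If $2\le n\sigma<C_0$, the optimality of the monotone matching gives $\mathbb ET_n\le n\sigma^2\le C\sigma$. Also $m(\tau_n)\le C\sqrt{\tau_n}\le C\sigma$, so the bound holds.

Assume now that $n\sigma\ge C_0$. By Lemma 7 and (6), it suffices to show that $|\mathbb EQ_n-m(\tau_n)|\le C\sigma/L$. The inequality $Z^2\le L^2(1-r)/(1+r)$ is equivalent to $1-r\ge2Z^2/(L^2+Z^2)$. Hence, by (4) and (3),
$$\mathbb EQ_n=\int_{-L}^LK(z,z)\,dz=2\int_\rho^1\chi\Big(L^2\frac{1-r}{1+r}\Big)\frac{dr}{1-r}=2\,\mathbb E\log_+\frac{t(L^2+Z^2)}{2Z^2}.$$
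Consequently
$$0\le\mathbb EQ_n-m(tL^2/2)\le\frac2{L^2}\,\mathbb E\big[Z^21_{\{2Z^2<t(L^2+Z^2)\}}\big].$$
If $\sigma L\ge1$, the right side is at most $2/L^2\le2\sigma/L$. If $\sigma L<1$, then $t<1/2$ and the event forces $Z^2\le\sigma^2L^2$, so the right side is at most $2\sigma^2\le2\sigma/L$.

Finally, $um'(u)=2\chi(u)$ and (6) give
$$|m(tL^2/2)-m(\tau_n)|\le C\min(1,\sigma L)\,\frac{\log(2+\sigma L)}{L^2}\le\frac{C\sigma}L .$$
This proves the bound. If $n\sigma\to\infty$, then $L\to\infty$, and $\sigma/L$ is negligible with respect to $m(\tau_n)\ge c\min(1,\sigma L)$.

**Step 2.** We prove (ii). The variables $U=(X+Y)/2$ and $V=(Y-X)/2$ are independent, with variances $1-\sigma^2/4$ and $\sigma^2/4$, and $p(z,h)=\mathbb P(|U-z|<V-h)$. Here $\sigma\to0$, so dominated convergence gives, for all real $z$ and $s$,
$$\sigma^{-1}p(z,\sigma s/2)\to\phi(z)\Psi(s). \tag{17}$$
By (1),
$$\frac{\mathbb ET_n}{n\sigma^2}=4\int_{\mathbb R}\int_0^\infty\frac{\mathbb E\,S(z,\sigma s/2)_+}{n\sigma}\,ds\,dz. \tag{18}$$

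If $\theta>0$, the numbers of summands of $S(z,\sigma s/2)$ equal to $1$ and to $-1$ converge jointly to independent Poisson variables with means $\theta\phi(z)\Psi(s)$ and $\theta\phi(z)\Psi(-s)$. Their second moments stay bounded, so $\mathbb E\,S(z,\sigma s/2)_+$ tends to the expectation in the definition of $\kappa(\theta)$.

If $\theta=0$, write $p=p(z,\sigma s/2)$ and $q=p(z,-\sigma s/2)$. Then $np(1-q)^{n-1}\le\mathbb E\,S(z,\sigma s/2)_+\le np$ and $nq\to0$. So the integrand of (18) tends to $\phi(z)\Psi(s)$.

In both cases the integrand is dominated by the left side of (17). By (18) for a sample of size one, this dominating function has integral $1/4$ over $\mathbb R\times(0,\infty)$. Its limit $\phi(z)\Psi(s)$ has the same integral. The generalized dominated convergence theorem now gives (ii). $\square$

### 3.3 Proof of Theorem 3

By passing to subsequences we may assume that $\rho_n$ converges, and that $n\sigma$ either tends to infinity or stays bounded. Steps 1 to 3 treat the first case, in which $L^2\sim2\log(n\sigma)\to\infty$. Steps 4 and 5 treat the second.

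**Step 1.** Let $A$ be the covariance operator of $\eta_1$. Its kernel is the restriction of $K$ to $[-L,L]^2$, so its operator norm is at most $\sigma^2$. We compute $\alpha^2=\operatorname{tr}A^2$.

Suppose first that $t=1-\rho_n\to0$. By (4), the composition rule and (3),
$$\int_{-L}^L\int_{\mathbb R}K(x,y)^2\,dy\,dx=4\int_\rho^1\!\!\int_\rho^1\chi\Big(L^2\frac{1-rr'}{1+rr'}\Big)\frac{dr\,dr'}{1-rr'} .$$
Set $r=1-tx$ and $r'=1-ty$. Uniformly on $(0,1)^2$, we have $1-rr'\sim t(x+y)$, and the argument of $\chi$ is equivalent to $\tau_n(x+y)$. Since $\chi$ is concave and increasing with $\chi(0)=0$, equivalent arguments give equivalent values. So the integral is equivalent to $t\,v(\tau_n)/2\asymp\sigma^2\min(1,\sigma L)$.

For $\rho\ge0$, (2) and (4) give $0\le K(x,y)\le C\sigma e^{-(x-y)^2/(4\sigma^2)}$. The region $|x|\le L<|y|$ therefore contributes only $O(\sigma^4)$, which is negligible. Thus
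$$2\alpha^2\sim t\,v(\tau_n)\asymp\sigma^2\min(1,\sigma L),\qquad\sigma^4=o(\alpha^2). \tag{19}$$

Suppose next that $\rho_n\to\rho_\infty<1$. Let $K_\infty$ be the operator with eigenvalues $2(1-\rho_\infty^k)/k$ in the Hermite basis. By dominated convergence, $K\to K_\infty$ in Hilbert–Schmidt norm. Since $L\to\infty$, also $A\to K_\infty$ in that norm, and $\alpha$ has a positive limit.

In both cases $\sigma^3/L=o(\alpha^2)$.

**Step 2.** Put $\beta=\mathbb E\|\eta_1\|^4/n$ and
$$H_n=\frac2n\sum_{i<j}\langle\eta_i,\eta_j\rangle=Q_n-\frac1n\sum_{i=1}^n\|\eta_i\|^2 .$$
Then $\mathbb EH_n=0$, $\mathbb EH_n^2=2(1-1/n)\alpha^2$ and $\operatorname{Var}(Q_n-H_n)\le\beta$. By Lemma 7 and Step 1,
$$\beta=o(\alpha^2),\qquad\mathbb E(T_n-\mathbb ET_n-H_n)^2=o(\alpha^2),\qquad\operatorname{Var}T_n\sim2\alpha^2. \tag{20}$$
This proves the assertions on the variance.

It also gives $\operatorname{Var}T_n=o((\mathbb ET_n)^2)$. Indeed, if $\rho_n\to1$, then (19) and $\mathbb ET_n\ge c\min(1,\sigma L)$ bound the ratio by $C\max(\sigma^2,\sigma/L)$. If $\rho_\infty<1$, the variance is bounded and the mean diverges.

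**Step 3.** We find the limit law of $H_n/\alpha$ by Lindeberg's replacement method for multilinear forms, see [13]. Let $g_1,\dots,g_n$ be independent centered Gaussian vectors with covariance $A$, independent of the sample. Replace the $\eta_i$ by the $g_i$ one at a time.

At each stage the current vectors $w_j\in\{\eta_j,g_j\}$ are independent, and the form depends on $w_i$ only through the additive term $2\Gamma_i/n$, where $\Gamma_i=\sum_{j\ne i}\langle w_i,w_j\rangle$. Given the other vectors, the first two moments of $\Gamma_i$ are the same for $w_i=\eta_i$ and for $w_i=g_i$. Conditioning on $w_i$ instead, we get $\mathbb E\Gamma_i^2\le n\alpha^2$ and
$$\mathbb E\Gamma_i^4\le n\max_{j\ne i}\mathbb E\langle w_i,w_j\rangle^4+3n^2\,\mathbb E\langle Aw_i,w_i\rangle^2 .$$
For $j\neq i$ we have
$$\mathbb E\langle A\eta_i,\eta_i\rangle^2\le n\alpha^2\beta,\qquad\mathbb E\langle Ag_i,g_i\rangle^2\le3\alpha^4,$$
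$$\mathbb E\langle\eta_i,\eta_j\rangle^4\le n^2\beta^2,\qquad\mathbb E\langle w_i,g_j\rangle^4=3\,\mathbb E\langle Aw_i,w_i\rangle^2 .$$
Hence $\mathbb E\Gamma_i^4\le Cn^3(\beta^2+\alpha^2\beta+\alpha^4/n)=o(n^3\alpha^4)$. By the Cauchy–Schwarz inequality, $\mathbb E|\Gamma_i|^3=o(n^2\alpha^3)$, uniformly over the stages. Let $f$ be bounded with three bounded derivatives. By Taylor's formula each replacement changes $\mathbb Ef(H_n/\alpha)$ by $o(1/n)$, so the total change is $o(1)$.

After all the replacements, the form equals $\|n^{-1/2}\sum g_i\|^2-n^{-1}\sum\|g_i\|^2$. The last term has mean $\operatorname{tr}A$ and variance $2\alpha^2/n$. By (20), $(T_n-\mathbb ET_n)/\alpha$ thus has the same limit law as
$$\frac{\|g_1\|^2-\operatorname{tr}A}\alpha\ \overset{d}{=}\ \sum_k\frac{a_k}\alpha(Z_k^2-1),$$
where the $a_k$ are the eigenvalues of $A$, so that $\sum a_k^2=\alpha^2$.

If $\rho_n\to1$, then $\max a_k\le\sigma^2=o(\alpha)$ by (19), and Lyapunov's theorem gives the limit $\mathcal N(0,2)$. If $\rho_\infty<1$, note that $\sum a_k(Z_k^2-1)$ has the law of the double Wiener integral of the kernel of $A$. This integral converges in $L^2$ because $A\to K_\infty$ in Hilbert–Schmidt norm. This proves (ii), and also (i) when $n\sigma\to\infty$.

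**Step 4.** Assume now that $n\sigma$ is bounded. Let $U_i=(X_i+Y_i)/2$, $V_i=(Y_i-X_i)/2$ and $b=\sigma\log n\to0$. Put $\tilde V_i=V_i1_{\{|V_i|\le b\}}$, and let $\tilde T_n$ be the cost built from the pairs $(U_i-\tilde V_i,U_i+\tilde V_i)$. Both $T_n$ and $\tilde T_n$ lie in $[0,4\sum V_i^2]$, and they differ with probability at most $2ne^{-2(\log n)^2}$. Hence
$$\mathbb E(T_n-\tilde T_n)^2=o(\sigma^4). \tag{21}$$

For the truncated pairs, $S(z,h)_+=0$ when $h>b$. When $h\le b$, we have $\xi_i(z,h)=0$ unless $|U_i-z|\le2b$. By (1), changing one pair therefore changes $\tilde T_n$ by at most $Cb^2$. The Efron–Stein inequality gives $\operatorname{Var}\tilde T_n\le Cnb^4$.

For a lower bound, call $i$ isolated if $|U_i-U_j|>4b$ for all $j\ne i$. The monotone matching keeps an isolated pair together. Given $(U_j)_{j\le n}$, the cost $\tilde T_n$ is thus the sum of the independent terms $4\tilde V_i^2$ over the isolated $i$, plus a function of the other $\tilde V_j$. Consequently
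$$\operatorname{Var}\tilde T_n\ge n\operatorname{Var}(4\tilde V_1^2)\,\mathbb P(1\text{ is isolated}),\qquad\operatorname{Var}(4\tilde V_1^2)\sim2\sigma^4 .$$
Let $u_n=\sqrt{2\log\log n}$ and take $n$ large. The density of $U_j$ is at most $1/\log n$ on $[u_n,\infty)$, and the event $\{U_1\ge u_n+1\}$ has probability $(\log n)^{-1+o(1)}$. Given this event, the index $1$ is isolated with probability at least $(1-8\sigma)^n$, which is bounded away from zero. So, for large $n$,
$$\frac{n\sigma^4}{(\log n)^2}\le\operatorname{Var}\tilde T_n\le Cn\sigma^4(\log n)^4. \tag{22}$$
By (21), $\operatorname{Var}T_n\sim\operatorname{Var}\tilde T_n$. By Theorem 1 (ii), this is $o((\mathbb ET_n)^2)$.

Together with Step 2, we have shown that $T_n/\mathbb ET_n\to1$ in $L^2$ in all cases. Since $|\sqrt x-1|\le|x-1|$, part (iii) follows.

**Step 5.** We use the following special case of a theorem of Chatterjee [4, Theorem 2.5]. Let $W$ be a function of $n$ i.i.d. arguments, whose state space carries a symmetric measurable relation of adjacency. Assume that:

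- changing one argument changes $W$ by at most $B$;
- the mixed second difference of $W$ in two arguments vanishes whenever neither of the two values given to the first is adjacent to either of the two values given to the second;
- a random argument is adjacent to any given point with probability at most $\pi_0$.

Then the $W_1$ distance between the law of the standardized $W$ and $\mathcal N(0,1)$ is at most
$$\frac{C\sqrt n\,B^2(1+n\pi_0)}{\operatorname{Var}W}+\frac{CnB^3}{(\operatorname{Var}W)^{3/2}} .$$

Take $W=\tilde T_n$, and call two pairs adjacent if their midpoints are within $4b$ of each other. Consider two values of one argument and two values of another, with no adjacency between the two sets. For each $z$, at least one of the two arguments has both of its midpoints outside $[z-2b,z+2b]$. By Step 4, the mixed difference of the integrand of (1) then vanishes, and the same is true with the samples exchanged.

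The assumptions thus hold with $B=Cb^2$ and $\pi_0=Cb$. By (22), the bound is $O((\log n)^9/\sqrt n)$. By (21) and (22), the central limit theorem passes from $\tilde T_n$ to $T_n$. This completes the proof of (i). $\square$

## References

[1] P. Berthet and J.-C. Fort. Exact rate of convergence of the expected $W_2$ distance between the empirical and true Gaussian distribution. *Electron. J. Probab.* 25 (2020), 1–16. We refer to the version arXiv:2001.09817.

[2] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261 (2019), no. 1259.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[4] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36 (2008), 1584–1610.

[5] E. del Barrio, E. Giné and F. Utzet. Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. *Bernoulli* 11 (2005), 131–189.

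[6] E. del Barrio and J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47 (2019), 926–951.

[7] T. de Wet and J. H. Venter. Asymptotic distributions of certain test criteria of normality. *South African Statist. J.* 6 (1972), 135–149.

[8] T. E. Harris. Diffusion with "collisions" between particles. *J. Appl. Probab.* 2 (1965), 323–338.

[9] J. Hüsler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7 (1989), 283–286.

[10] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

[11] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973), 335–343.

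[13] V. I. Rotar'. Limit theorems for polylinear forms. *J. Multivariate Anal.* 9 (1979), 511–530.

[14] J. Swanson. Fluctuations of the empirical quantiles of independent Brownian motions. *Stochastic Process. Appl.* 121 (2011), 479–514.
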